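# Byzantine Broadcast in Unknown Networks with Compressed Gossip

Claude

*Autonomous unpublished manuscript*

## Abstract

Reliable broadcast delivers a message to every node even though part of the network lies. Tolerating $f$ faults requires connectivity $2f+1$. When the topology is unknown, the established protocols at this threshold have exponential worst-case cost. We obtain polynomial cost from gossip with compressed, sum-preserving updates. With logarithmic-size messages, our deterministic protocols broadcast a bit to $n$ nodes (i) in $O(n^2)$ rounds under $f$ Byzantine links, even if the faults and the topology change in every round, and (ii) in $O(n^4)$ rounds under $f$ Byzantine nodes that communicate by local broadcast.

## 1 Introduction

Fault-tolerant computation on a sparse network rests on *reliable broadcast*, i.e. delivering the message of an honest source through untrusted intermediaries. A protocol should offer two things: 1) *optimal resilience*, meaning that connectivity $2f+1$ suffices against $f$ faults (Dolev, 1982; Pelc, 1992), and 2) *efficiency*. With a map of the network both are easy: send the message along disjoint paths and take a majority.

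Without a map, a node cannot tell whether two reports are independent or are copies of one lie. The classical remedy records the path of every report, and there can be exponentially many paths (Dolev, 1981). For $f$ fixed Byzantine links and logarithmic-size messages, Hitron & Parter (2021) need $(fD\log n)^{O(f)}$ rounds, where $D$ is the diameter. For faults that move, the results of Fischer & Parter (2023) on general $(2f+1)$-edge-connected graphs assume trusted preprocessing. This leaves the question of whether optimal resilience is possible in polynomial time, for every $f$, on an unknown network.

We answer it with gossip rules that resemble a method from decentralized learning. In Choco-SGD (Koloskova et al., 2019; 2020), neighbors keep public copies that change only by compressed increments, and the gossip step preserves the sum of the iterates however coarse the compression is. These two features also limit an adversary. Preservation of the sum stops honest nodes from multiplying a lie, and compression bounds the size of each lie. The honest part of every cut then outweighs the faulty part, by as little as one unit per round. The difficulty is to keep this margin while coarse updates overshoot all over the network.

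**Contributions.**

- For **faulty links**, we give a protocol after which all nodes are correct within $\lceil 2n^2/(k-2f)\rceil$ rounds, whenever the edge connectivity $k$ exceeds $2f$. As far as we know, this is the first polynomial bound at optimal resilience on unknown graphs, even for fixed faults. It needs no identifiers and also covers
  - faults and topologies that change in every round,
  - smaller alphabets and bursts of faults, under the conditions of Section 5.
- For **faulty nodes** under local broadcast, we give a polynomial protocol at the optimal vertex connectivity $2f+1$.
- We deduce polynomial protocols for general computation without trusted preprocessing, and for Byzantine agreement on unknown radio networks.

## 2 Related Work

Efficient protocols usually assume signatures, a known topology, or more than the minimum connectivity. We assume none of these.

**Byzantine Links.** Pelc (1992) identified the threshold $2f+1$. Santoro & Widmayer (2007) reach it for moving faults using disjoint paths in a known network. Besides their general bound, Hitron & Parter (2021) obtain $\tilde O(D^2)$ rounds for $f=1$, and fast protocols on expanders of large degree. Network error-correcting codes (Jaggi et al., 2008) also compare a cut with the amount of injected data. They are randomized, use long packets, and count faults on directed links. Blanc et al. (2026) study one-bit messages in anonymous dynamic networks without faults.

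**Byzantine Nodes.** Bonomi et al. (2019) reduce the traffic of path flooding in practice. Nesterenko & Tixeuil (2009) state a polynomial message bound for topology discovery, but the later work of Bonomi et al. (2020) revisits that approach and still requires an expensive initial phase. Certified propagation (Koo, 2004) is cheap, but connectivity alone does not make it succeed. Khan et al. (2019) characterize consensus under local broadcast on known graphs.

**Gossip and Local Balancing.** Our update rules have predecessors. Summing signs of differences is the subgradient method for a total variation penalty, whose robustness was observed by Ben-Ameur et al. (2016) and Peng et al. (2021). Moving single units downhill, and buffering them on edges, comes from local balancing (Aiello et al., 1993; Awerbuch & Leighton, 1994). Moving mass from a maximum to a minimum is hypergraph diffusion (Louis, 2015). Our first potential is related to the analysis of greedy carpooling by Ajtai et al. (1998). What is new here is their use for exact broadcast at the optimal threshold, with the round bounds below.

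## 3 Sign-Cast and Top-Cast

We describe the task, the two fault models, and one protocol for each.

**Distributed Setup.** A set $V$ of $n$ nodes starts simultaneously and runs in synchronous rounds. An honest source $s$ holds $b\in\{-1,+1\}$, and every honest node must output $b$. Longer messages are sent bit by bit. The nodes know a bound $N\ge n$ but not the topology. Bounds quoted in terms of $n$ for terminating protocols take $N=O(n)$. The adversary sees all states and has unlimited computing power.

**Communication.** All graphs are simple and undirected.

**Assumption 1** (Faulty links). *In round $t$ the adversary chooses a $k$-edge-connected graph $G_t$ on $V$ and at most $f$ of its edges. On these edges it may replace or delete the messages in both directions. The nodes are honest and need no identifiers.*

**Assumption 2** (Faulty nodes, local broadcast). *The graph is fixed, and nodes have distinct identifiers in $[N]=\{1,\dots,N\}$. Each node knows the identifiers of the source, of its neighbors, and of the sender of each message it hears. A fixed set of at most $f$ nodes other than $s$ behaves arbitrarily, except that all neighbors of a node hear the same transmission from it.*

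**Compression.** Under Assumption 1 we compress a difference to its sign, with $\operatorname{sgn}(0)=0$. Under Assumption 2 we compress a vector to the positions of its largest and smallest entries.

**Algorithms.** In Algorithm 1 each node holds one integer. A correct edge between two non-source nodes changes their values by opposite amounts.

> **Algorithm 1: Sign-Cast**
>
> The source sends the symbol $b\cdot\infty$ in every round. Every other node $i$ sets $x_i:=0$ and repeats for $T$ rounds:
>
> 1. Send $x_i$, and receive a value $\hat x_j$ over each incident edge $\{i,j\}$.
> 2. Set $x_i:=x_i+\sum_j\operatorname{sgn}(\hat x_j-x_i)$. Missing or malformed messages contribute $0$.
>
> Node $i$ outputs $\operatorname{sgn}(x_i)$.

A faulty node would have too much influence in Algorithm 1, because it could push on all its edges at once. Algorithm 2 prevents this with public copies. Node $i$ has a public vector $\hat{\mathbf x}_i\in\mathbb Z^N$, whose $j$-th entry is the net amount that $i$ has placed on its edge to $j$. One message can move only one unit between two entries. We write $\mathbf e_j$ for the $j$-th unit vector.

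> **Algorithm 2: Top-Cast**
>
> The source first transmits $b$, and its neighbors output it. Put $M=4N$ and $T=2N^3$. For each $r\in[N]\setminus\{s\}$ in turn, run the following phase. Nodes other than $s$ and $r$ are called *relays*.
>
> Reset all public vectors to $\mathbf 0$. In each of $T$ rounds, every relay $i$ does the following:
>
> 1. Assign a level to each neighbor $j$:
> $$z_{ij}=\begin{cases}bM,&j=s,\\ 0,&j=r,\\ \hat{\mathbf x}_i(j)+\hat{\mathbf x}_j(i),&\text{otherwise.}\end{cases}$$
> 2. Choose a neighbor $a$ of highest level and a neighbor $c$ of lowest level. Transmit $(a,c)$, which stands for $\mathbf q_i=\mathbf e_c-\mathbf e_a$.
> 3. Set $\hat{\mathbf x}_j:=\hat{\mathbf x}_j+\mathbf q_j$ for $j=i$ and for all neighboring relays $j$. Missing or malformed messages mean $\mathbf q_j=\mathbf 0$.
>
> Node $r$ updates its copies in the same way. If it is not adjacent to $s$, it outputs the sign of $y=\sum_{j\sim r}\hat{\mathbf x}_j(r)$ at the end of the phase.

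A relay needs to store only its levels, one integer per neighbor.

## 4 Convergence at the Optimal Connectivity

**Theorem 4.1.** *Under Assumption 1 with $k>2f$, the iterates of Algorithm 1 satisfy $b\,x_i^{(t)}\ge2$ for every $i\ne s$ and every*
$$t\ \ge\ \frac{2(n-1)^2}{k-2f}.$$
*In particular, $T=2N^2$ solves reliable broadcast with $O(\log N)$ bits per message and $O(\log N)$ bits of state per node.*

The update rule uses none of $N$, $k$ and $f$. The bound $N$ serves only to decide when to stop.

**Theorem 4.2.** *Under Assumption 2, Algorithm 2 takes at most $2N^4$ rounds, with $O(\log N)$-bit messages and polynomial local computation. Every honest node that is adjacent to $s$, or joined to $s$ by $2f+1$ internally disjoint paths, outputs $b$. In particular, it solves reliable broadcast on every $(2f+1)$-vertex-connected graph.*

Both connectivity requirements are necessary, even on a known graph. Appendix A contains the proofs, including this classical fact.

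## 5 Comparison to Baselines for Various Message Sizes

Table 1 compares protocols for general graphs of connectivity $2f+1$. The bound of Hitron & Parter remains preferable when both $f$ and $D$ are small.

**Table 1.** Cost of broadcasting $O(\log n)$ bits. Round counts are for $O(\log n)$-bit messages.

| Protocol | Faults | Topology | Worst-case cost |
|---|---|---|---|
| Hitron & Parter (2021) | fixed links | unknown | $(fD\log n)^{O(f)}$ rounds |
| Fischer & Parter (2023) | moving links | trusted preprocessing | close to the bounds for fixed faults |
| **Sign-Cast** | moving links | unknown, changing | $O(n^2\log n)$ rounds |
| Path flooding (Dolev, 1981) | nodes, also point-to-point | unknown | exponentially many messages |
| **Top-Cast** | nodes, local broadcast | unknown | $O(n^4\log n)$ rounds |

**Smaller Messages.** If the graph and the faults are fixed, both protocols can send their messages one bit at a time, at the cost of a factor $O(\log N)$. A moving adversary could spoil many such messages by touching each of them once. Coding prevents this.

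**Theorem 5.1.** *Suppose Assumption 1 holds with a fixed graph, and the nodes know $k$ and $f$ and can tell their incident edges apart. Let messages come from an alphabet of size $q\ge2$, and suppose*
$$\varepsilon:=\tfrac12\left(1-\tfrac1q-\tfrac{2f}{k}\right)>0.$$
*Then a deterministic protocol solves reliable broadcast in $O\big(N^2\log(N/\varepsilon)/(k\varepsilon^3)\big)$ rounds.*

Thus $O(k^2N^2\log N)$ rounds suffice with **one-bit** messages when $k=4f+1$. The same bound holds with $q=2k$ at the optimal threshold $k=2f+1$.

**Bursts.** The budget per round can be replaced by an average budget.

**Corollary 5.2.** *Modify Assumption 1 so that the numbers of faulty edges in rounds $1,\dots,T$ sum to at most $\bar fT$, where $4\bar f<k$. If $T>4N^2/(k-4\bar f)$, then at every node $i\neq s$ a strict majority of $x_i^{(1)},\dots,x_i^{(T)}$ have sign $b$.*

## 6 Use Case I: Computation without Trusted Preprocessing

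Broadcast lets the nodes learn the network while it is under attack.

**Corollary 6.1.** *Suppose Assumption 1 holds with a fixed graph and $k>2f$. Let each node have a distinct identifier in $[N]$, know its neighbors' identifiers, and hold a $B$-bit input. In $2N^3(N+B)$ rounds, every node learns the graph and all inputs.*

The nodes can then compute any function of the inputs. They can also all compute the same tree packing or family of disjoint paths. Hence any trusted preprocessing that supplies a function of the graph can be replaced by $2N^4$ untrusted rounds.

## 7 Use Case II: Agreement in Radio Networks

In Byzantine agreement every node has an input bit. The honest nodes must output a common bit, which must equal their input if all their inputs coincide.

**Corollary 7.1.** *Consider the communication model of Assumption 2 on an unknown $(2f+1)$-vertex-connected graph with known identifier set $[n]$, where any $f\ge1$ nodes may be faulty and $n>3f$. Byzantine agreement can be solved deterministically in $O(fn^5)$ rounds with $O(\log n)$-bit messages.*

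## 8 Conclusion

Compressed gossip gives polynomial-time reliable broadcast at optimal connectivity without knowledge of the topology, both for faulty links and for faulty nodes under local broadcast. We do not know whether the exponents are optimal. Theorem 4.2 does not cover nodes that send different messages to different neighbors, since such nodes can keep several inconsistent public copies.

## References

- W. Aiello, B. Awerbuch, B. Maggs, S. Rao. Approximate load balancing on dynamic and asynchronous networks. *STOC*, 1993.
- M. Ajtai, J. Aspnes, M. Naor, Y. Rabani, L. Schulman, O. Waarts. Fairness in scheduling. *J. Algorithms*, 1998.
- B. Awerbuch, T. Leighton. Improved approximation algorithms for the multi-commodity flow problem and local competitive routing in dynamic networks. *STOC*, 1994.
- W. Ben-Ameur, P. Bianchi, J. Jakubowicz. Robust distributed consensus using total variation. *IEEE Trans. Automatic Control*, 2016.
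- P. Berman, J. Garay, K. Perry. Towards optimal distributed consensus. *FOCS*, 1989.
- T. Blanc, G. Di Luna, G. Viglietta. Computing in anonymous dynamic networks with one-bit communications. arXiv:2607.08358, 2026.
- S. Bonomi, G. Farina, S. Tixeuil. Multi-hop Byzantine reliable broadcast with honest dealer made practical. *J. Brazilian Computer Society*, 2019.
- S. Bonomi, G. Farina, S. Tixeuil. Boosting the efficiency of Byzantine-tolerant reliable communication. *SSS*, 2020.
- D. Dolev. Unanimity in an unknown and unreliable environment. *FOCS*, 1981.
- D. Dolev. The Byzantine generals strike again. *J. Algorithms*, 1982.
- O. Fischer, M. Parter. Distributed CONGEST algorithms against mobile adversaries. *PODC*, 2023.
- G. D. Forney. Generalized minimum distance decoding. *IEEE Trans. Information Theory*, 1966.
- Y. Hitron, M. Parter. Broadcast CONGEST algorithms against adversarial edges. *DISC*, 2021.
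- S. Jaggi, M. Langberg, S. Katti, T. Ho, D. Katabi, M. Médard, M. Effros. Resilient network coding in the presence of Byzantine adversaries. *IEEE Trans. Information Theory*, 2008.
- M. S. Khan, S. S. Naqvi, N. Vaidya. Exact Byzantine consensus on undirected graphs under local broadcast model. *PODC*, 2019.
- A. Koloskova, S. Stich, M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. *ICML*, 2019.
- A. Koloskova, T. Lin, S. Stich, M. Jaggi. Decentralized deep learning with arbitrary communication compression. *ICLR*, 2020.
- C.-Y. Koo. Broadcast in radio networks tolerating Byzantine adversarial behavior. *PODC*, 2004.
- A. Louis. Hypergraph Markov operators, eigenvalues and approximation algorithms. *STOC*, 2015.
- M. Nesterenko, S. Tixeuil. Discovering network topology in the presence of Byzantine faults. *IEEE Trans. Parallel and Distributed Systems*, 2009.
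- A. Pelc. Reliable communication in networks with Byzantine link failures. *Networks*, 1992.
- J. Peng, W. Li, Q. Ling. Byzantine-robust decentralized stochastic optimization over static and time-varying networks. *Signal Processing*, 2021.
- N. Santoro, P. Widmayer. Agreement in synchronous networks with ubiquitous faults. *Theoretical Computer Science*, 2007.

## A Convergence of Sign-Cast and Top-Cast

We first analyze sign gossip under arbitrary perturbations, and then obtain the results on links as special cases. This resembles the analysis of Koloskova et al. (2020), where the perturbations are gradient steps.

### A.1 A General Framework for Perturbed Sign Gossip

Negating all values exchanges the two choices of $b$. For the results on links we therefore take $b=-1$ and $x_s=-\infty$. Write
$$U=V\setminus\{s\},\qquad x(S)=\sum_{i\in S}x_i,\qquad \sigma_{ij}=\operatorname{sgn}(x_j-x_i).$$

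A *perturbed step* on a graph has the form $x_i^+=x_i+\sum_{j\sim i}\phi_{ij}$ for $i\in U$, with real increments $\phi_{ij}$. Its *damage* is
$$C=\sum_{i\in U}\sum_{j\sim i}\max\{\phi_{ij}-\sigma_{ij},0\}.$$

We use the Lyapunov function
$$\Psi(x)=\max_{S\subseteq U}\big\{x(S)+2|S|^2\big\}.$$
The empty set shows that $\Psi\ge0$. Moreover $\Psi(0)=2(n-1)^2$, and the singletons show that
$$\Psi(x)=0\quad\Longrightarrow\quad x_i\le-2\ \text{ for all }i\in U. \tag{1}$$

**Example: Sign-Cast.** Correct edges cause no damage. All increments are at most $1$, so a faulty edge inside $U$ causes damage at most $(1-\sigma_{ij})+(1-\sigma_{ji})=2$. A faulty edge at the source has one endpoint in $U$ and also causes damage at most $2$. Hence $C$ is at most twice the number of faulty edges.

### A.2 Proofs

The quadratic term in $\Psi$ pays for all edges that fail to drain a set.

**Lemma A.1.** *For $x\in\mathbb R^U$ and $S\subseteq U$, let $I(S)$ be the number of pairs $i\in S$, $j\in U\setminus S$ with $x_j\ge x_i$. Then*
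$$x(S)+2|S|^2+2I(S)\le\Psi(x).$$

*Proof.* Number $U$ so that $x_1\ge x_2\ge\cdots$. Among equal values, put the non-members of $S$ first. Then $I(S)$ counts the pairs $j<i$ with $j\notin S$ and $i\in S$, so
$$I(S)=\sum_{i\in S}i-\frac{|S|(|S|+1)}2 .$$
With this numbering fixed, define for every $A\subseteq U$
$$h(A)=\sum_{i\in A}(x_i+2i-1)+|A|^2 .$$
The left side of the lemma equals $h(S)$.

Let $A$ be a maximizer of $h$ of largest cardinality. Suppose that $j\notin A$ and $j+1\in A$ for some $j$. Then
$$
\begin{aligned}
h(A\cup\{j\})-h(A)&=x_j+2j+2|A|\\
&\ge x_{j+1}+2j+2|A|\\
&=h(A)-h(A\setminus\{j+1\})\ \ge\ 0 .
\end{aligned}
$$
So $A\cup\{j\}$ is a larger maximizer, a contradiction. Thus $A=\{1,\dots,p\}$ for some $p\ge0$, and
$$h(S)\le h(A)=x(A)+2p^2\le\Psi(x).\qquad\square$$

**Lemma A.2.** *A perturbed step with damage $C$ on a $k$-edge-connected graph satisfies*
$$\Psi(x^+)\le\max\{0,\ \Psi(x)-k+C\}.$$

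*Proof.* Let $S\subseteq U$ be nonempty. The terms $\sigma_{ij}$ cancel on edges inside $S$, so
$$x^+(S)\le x(S)+\sum_{i\in S,\ j\notin S,\ j\sim i}\sigma_{ij}+C .$$
Since $s\notin S$, this sum has at least $k$ terms. A term equals $-1$ unless $j\in U$ and $x_j\ge x_i$. The graph is simple, so there are at most $I(S)$ exceptions, and each is at most $1$. Therefore
$$x^+(S)+2|S|^2\le x(S)+2|S|^2+2I(S)-k+C\le\Psi(x)-k+C$$
by Lemma A.1. The empty set contributes $0$. $\square$

**Proof of Theorem 4.1.** Every round has damage at most $2f$. By Lemma A.2 and induction,
$$\Psi(x^{(t)})\le\max\{0,\ 2(n-1)^2-(k-2f)t\}.$$
Now apply (1). The values are integers with $|x_i^{(t)}|\le nt$, which gives the bounds on messages and state. $\square$

**Proof of Theorem 4.2.** The protocol uses $1+(N-1)T\le2N^4$ rounds, and each relay message consists of two identifiers. Neighbors of $s$ hear $b$ directly.

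Fix an honest node $r$ that is not adjacent to $s$ and is joined to it by $2f+1$ internally disjoint paths. Consider its phase. Negating $b$ and all vectors $\mathbf q_i$ gives another valid execution, up to tie-breaking, which the proof does not use. So assume $b=+1$.

By local broadcast, every relay $i$, faulty or not, has a single vector $\mathbf q_i$ in each round. It has the form $\mathbf e_c-\mathbf e_a$, possibly with $a=c$. Let $\mathcal E$ be the set of edges between two relays of which at least one is honest. For $e=\{i,j\}\in\mathcal E$, put $z_e=\hat{\mathbf x}_i(j)+\hat{\mathbf x}_j(i)$. This is the level used by each honest endpoint of $e$.

Define
$$w(z)=\min\{1,\max\{0,1-z/M\}\},\qquad \psi(z)=\int_0^z w(u)\,du,\qquad \Phi=y+\sum_{e\in\mathcal E}\psi(z_e).$$
The function $w$ is nonincreasing and $(1/M)$-Lipschitz, and $\psi\le M/2$. Writing $\Delta$ for the change in one round, the Lipschitz bound gives
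$$\Delta\Phi\ \ge\ \underbrace{\Delta y+\sum_{e\in\mathcal E}w(z_e)\Delta z_e}_{T_1}\ -\ \underbrace{\frac1{2M}\sum_{e\in\mathcal E}(\Delta z_e)^2}_{T_2}.$$

To estimate $T_1$, define for each relay $i$ a vector $\mathbf p_i\in[0,1]^N$ by
$$\mathbf p_i(j)=\begin{cases}w(z_{\{i,j\}}),&\{i,j\}\in\mathcal E,\\ 1,&j=r\text{ and }i\sim r,\\ 0,&\text{otherwise.}\end{cases}$$
We have $\Delta z_{\{i,j\}}=\mathbf q_i(j)+\mathbf q_j(i)$ and $\Delta y=\sum_{i\sim r}\mathbf q_i(r)$. Hence $T_1=\sum_i\langle\mathbf p_i,\mathbf q_i\rangle$, where the sum is over all relays.

A faulty relay contributes at least $-1$. For an honest relay, $\mathbf p_i(j)=w(z_{ij})$ at every neighbor $j$, because $w(M)=0$ and $w(0)=1$. Its choice of $a$ and $c$ therefore gives
$$\langle\mathbf p_i,\mathbf q_i\rangle=\max_{j\sim i}\mathbf p_i(j)-\min_{j\sim i}\mathbf p_i(j)\ge0 .$$

At least $f+1$ of the disjoint paths contain no faulty node. Let $s=v_0,v_1,\dots,v_m,v_{m+1}=r$ be one of them. Its relays together contribute at least
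$$\sum_{h=1}^m\big(\mathbf p_{v_h}(v_{h+1})-\mathbf p_{v_h}(v_{h-1})\big)=\mathbf p_{v_m}(r)-\mathbf p_{v_1}(s)=1 .$$
The paths share no relay, so $T_1\ge(f+1)-f=1$.

For the second term, $(u+v)^2\le2u^2+2v^2$ and $\|\mathbf q_i\|_2^2\le2$ give
$$T_2\le\frac1M\sum_i\|\mathbf q_i\|_2^2\le\frac{2n}{M}\le\frac12 .$$

Thus $\Phi$ starts at $0$ and gains at least $1/2$ per round. Since $|\mathcal E|<N^2/2$, at the end of the phase
$$y\ \ge\ \frac T2-\frac{|\mathcal E|M}{2}\ >\ N^3-N^3=0 .$$
So $r$ outputs $+1$. The last assertion of the theorem follows from Menger's theorem. $\square$

**Remark A.3** (Necessity; cf. Dolev, 1982; Pelc, 1992). Suppose at most $2f$ edges, or at most $2f$ other nodes, separate $s$ from $r$. Split them into sets $F_+$ and $F_-$ of size at most $f$. Run a deterministic protocol with $b=+1$ and with $b=-1$ side by side.

In the first execution, $F_-$ is faulty and transmits what it transmits in the second. In the second, $F_+$ is faulty and transmits what it transmits in the first. This respects local broadcast. By induction on the rounds, the component of $r$ behind the separator receives the same messages in both executions. So $r$ cannot be correct in both.

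### A.3 Corollaries

**Proof of Corollary 5.2.** Let $f_t$ be the number of faulty edges in round $t$, and write $\Psi_t=\Psi(x^{(t)})$. Then
$$\Psi_t\le\Psi_{t-1}+2f_t-k\cdot\mathbf 1[\Psi_t>0].$$
This is Lemma A.2 when $\Psi_t>0$, and is trivial otherwise. Summing over $t$ shows that the number of rounds with $\Psi_t>0$ is at most $(2N^2+2\bar fT)/k<T/2$. In all other rounds every sign is correct by (1). $\square$

**Proof of Corollary 6.1.** For each $a\in[N]$, run Algorithm 1 a total of $N+B$ times, with $T=2N^2$. In these runs node $a$, if it exists, broadcasts the indicator vector of its neighborhood and its input. By Theorem 4.1, every node obtains the correct record for every identifier in use. Records of unused identifiers may be arbitrary.

Each node now searches the records, starting from its own and following neighbor lists. It reaches only identifiers in use, and by connectivity it reaches all of them. $\square$

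**Proof of Corollary 7.1.** The initial transmission and one phase of Algorithm 2 carry a bit from any $s$ to any $r$ in $2n^3+1$ rounds. Nodes use default values when a message is malformed or $y=0$. If $s$ and $r$ are honest, the bit arrives correctly by the proof of Theorem 4.2. If $s$ is faulty, $r$ obtains some bit, as it would over a direct link.

So $O(n^5)$ rounds simulate one round of the complete network with constant-size messages. On the complete network, Berman et al. (1989) solve Byzantine agreement deterministically for $n>3f$, in $O(f)$ rounds with constant-size messages. $\square$

## B Compression to Small Alphabets

We encode the values with a Gilbert–Varshamov code and scale each update by the confidence of the decoder, in the spirit of Forney (1966).

**Proof of Theorem 5.1.** Put
$$\delta=1-\frac1q-\varepsilon=\frac{2f}{k}+\varepsilon,\qquad T=\left\lceil\frac{2N^2}{k\varepsilon}\right\rceil .$$
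Choose $\ell=O(\varepsilon^{-2}\log(N/\varepsilon))$ with $e^{2\varepsilon^2\ell}\ge2\ell NT+3$, and let $d=\lceil\delta\ell\rceil\le\ell$.

By Hoeffding's inequality, at most a fraction $e^{-2\varepsilon^2\ell}$ of the words of length $\ell$ lie at Hamming distance less than $d$ from a given word. Greedy selection therefore gives $2\ell NT+3$ words at pairwise distance at least $d$. These suffice to encode $\pm\infty$ and all multiples of $1/d$ in $[-NT,NT]$.

The protocol performs $T$ steps of $\ell$ rounds each. In a step, every node sends the codeword of its value. Silence is read as a fixed symbol. If the word that $i$ receives from $j$ is at distance $h<d/2$ from the codeword of a value $u$, then $u$ is unique, and $i$ sets
$$\phi_{ij}=\left(1-\frac{2h}{d}\right)\operatorname{sgn}(u-x_i).$$
Otherwise it sets $\phi_{ij}=0$. It then adds $\sum_j\phi_{ij}$ to $x_i$. All values stay in the encoded set.

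Suppose the edge $\{i,j\}$ is faulty in $a$ rounds of the step, and let $\theta=a/d$. We claim that
$$\max\{\phi_{ij}-\sigma_{ij},0\}\le(1-\sigma_{ij})\,\theta . \tag{2}$$
This is clear if $\sigma_{ij}=1$. For $\sigma_{ij}\in\{0,-1\}$ there are three cases.

- *The correct value is decoded.* Then $h\le a$, and $\phi_{ij}-\sigma_{ij}=-2\sigma_{ij}h/d$. This is $0$ for $\sigma_{ij}=0$ and at most $2\theta$ for $\sigma_{ij}=-1$.
- *No value is decoded.* Then $\phi_{ij}=0$ and $\theta\ge1/2$, which gives (2).
- *A wrong value is decoded.* Then $h\ge d-a$, so $\phi_{ij}\le\min\{1,2\theta-1\}$. This gives both $\phi_{ij}\le\theta$ and $\phi_{ij}+1\le2\theta$.

Summing (2) over the endpoints in $U$, the edge causes damage at most $2a/d$. The counts $a$ sum to at most $f\ell$ over all edges. Hence the step has damage $C\le2f/\delta$, and
$$k-C\ \ge\ \frac{k\varepsilon}{\delta}\ \ge\ k\varepsilon .$$
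By Lemma A.2 and (1), all signs are correct after $T$ steps. The protocol uses $T\ell=O\big(N^2\log(N/\varepsilon)/(k\varepsilon^3)\big)$ rounds. $\square$
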